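\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\step}[1]{\par\smallskip\underline{\textit{Step #1.}}}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\begin{document}
\title{Long-run value of finite zero-sum continuous-time Markov pure jump games with time-dependent rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} We study a zero-sum continuous-time Markov pure jump game with finitely many states and actions, and with bounded time-dependent transition and reward rates, as its duration $T$ tends to infinity. No ergodicity is assumed. We prove that the value per unit time converges if the model is periodic and the transition rates satisfy a regularity condition. The condition holds for all piecewise analytic rates, and for all smooth rates without zeros of infinite order. If also the reward rate does not depend on the actions, the limit is a uniform value. The convergence can be as slow as $(\log T)^{-1/2}$. The limit can fail to exist for infinitely differentiable periodic rates, for trigonometric rates with two frequencies, and for rates switched between two tables by independent coin tosses known in advance.
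\bigskip

\section{Introduction}
This paper asks whether the value per unit time of a nonhomogeneous Markov pure jump game converges when the duration of the game grows.

For the finite homogeneous discrete-time games of Shapley \cite{Shapley}, the question was answered by Bewley and Kohlberg \cite{BK}: the limit always exists, whatever the recurrence structure. Mertens and Neyman \cite{MN} showed that each player can nearly guarantee this limit by one policy in all long games. Both results rest on the fact that the Shapley operator is semialgebraic. The role of bounded variation in the argument was isolated in \cite{Neyman2003}, and Bolte, Gaubert and Vigeral \cite{BGV} extended it to Shapley operators definable in an o-minimal structure. Some such structure is needed. The limit can fail to exist with compact action spaces, see Vigeral \cite{Vigeral2013}, or with infinitely many or hidden states, see Ziliotto \cite{Ziliotto} and Sorin and Vigeral \cite{SV}.

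Continuous-time Markov games go back to \cite{Zachrisson}. For finite homogeneous models, the long-run theory is similar to the discrete-time one, see \cite{Vigeral2010,Neyman2017}. In general state spaces the average criterion has been studied under stability assumptions, see e.g.\ \cite{GHL}. Guo and Zhang \cite{GZ} allowed the rates to depend on time, and proved under drift and continuity conditions that the game of each fixed duration $T$ has a value $V_T$. We know of no counterpart of the Bewley--Kohlberg theorem for their model. This is so even for a finite game that alternates between two tables of rates, say one for the day and one for the night.

Our contributions are the following. Throughout, the state and action spaces are finite and the rates are bounded.
\begin{itemize}
\item If the model is periodic and the transition rates satisfy Condition \ref{C2}, for instance if they are piecewise analytic, then $V_T/T$ converges. If also the reward rate does not depend on the actions, the limit is a uniform value (Theorem \ref{Main}).
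\item Under the same conditions the error can be of order $(\log T)^{-1/2}$, whereas for finite homogeneous games it is bounded by a negative power of $T$ (Proposition \ref{Slow}).
\item The limit can fail to exist for $C^\infty$ periodic rates, for analytic quasi-periodic rates, and for almost every realization of a two-valued i.i.d.\ schedule known to both players (Theorem \ref{Counter}). Thus neither of our two conditions can be dropped.
\end{itemize}

In discrete time, a periodic game becomes a finite homogeneous game when the phase is added to the state. In continuous time this produces a continuum of states. One may instead take a whole period as one stage. The Shapley operator $\Psi$ is then the time-one map of a nonsmooth differential equation, and we do not know whether it is definable in any o-minimal structure. By Proposition \ref{Slow} it need not be semialgebraic or globally subanalytic.

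Our approach is to approximate $\Psi$ by a definable map with a small \emph{relative} error in each coordinate. The main tool is Lemma \ref{ODE}, which gives approximate solutions of bounded complexity to Lipschitz systems built from semialgebraic functions, exponentials and logarithms. Its one-dimensional ingredient adapts Rosenlicht's asymptotic integration in Hardy fields of finite rank \cite{Rosenlicht}. That small relative errors are harmless uniformly in the discount rate is an idea of Solan \cite{Solan}. The last steps follow \cite{Neyman2003} and \cite{MN}. The counterexamples use the race between two players of \cite{Vigeral2013,Ziliotto,SV}, with the choice of a moment to act in place of the choice of an action. Waiting for a long run of coin tosses appears in \cite{Ziliotto}, where the run lies in the past and determines a belief.

Section \ref{S2} describes the model. Section \ref{S3} states the conditions and proves the auxiliary facts. The convergence theorem is in Section \ref{S4}, the examples are in Section \ref{S5}, and Section \ref{S6} concludes.

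\section{Model description}\label{S2}
We write $\|\cdot\|$ for the maximum norm, $|E|$ for the Lebesgue measure of $E\subseteq\R$, and $\val$ for the value of a matrix game in mixed actions. Inequalities, suprema, limits and functions of one real variable are applied to vectors coordinatewise. A number added to a vector is added to each coordinate.

The state space is $S=\{1,\dots,d\}$. The maximizer and the minimizer have finite action spaces $A$ and $B$. The transition rates $q(y|t,x,a,b)\ge0$, $y\ne x$, and the reward rate $r(t,x,a,b)$ are measurable in $t\in[0,\infty)$. For some constants $m$ and $R$,
\[
-q(x|t,x,a,b):=\sum_{y\ne x}q(y|t,x,a,b)\le m,\qquad |r(t,x,a,b)|\le R.
\]
The terminal reward is a vector $g\in\R^d$.

The game is played as in \cite{GZ}. Both players know the functions $q$ and $r$ and observe the state process $\xi_t$. A policy $\pi$ of the maximizer assigns to each $t$ a distribution $\pi_t$ on $A$, depending measurably on $t$ and on the path before $t$. A policy $\psi$ of the minimizer is defined likewise. The expectation under $(\pi,\psi)$ with initial state $x$ is $E_x^{\pi,\psi}$. Put
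\[
J_T:=\int_0^T\sum_{a,b}r(t,\xi_t,a,b)\pi_t(a)\psi_t(b)\,dt.
\]
The payoff in the game of duration $T$ is $E_x^{\pi,\psi}[J_T+g(\xi_T)]$. For $u\in\R^d$, let
\begin{equation}\label{Ham}
H_x(t,u):=\val_{a,b}\Big\{r(t,x,a,b)+\sum_{y}q(y|t,x,a,b)u_y\Big\}.
\end{equation}

We use Theorem 4.1 of \cite{GZ} and its proof, with both drift functions equal to $1$. The game of duration $T$ has a value $V_T\in\R^d$, and $V_T=u(0)$, where $u$ is the absolutely continuous solution of
\begin{equation}\label{Isaacs}
-u'(t)=H(t,u(t))\ \text{ a.e.},\qquad u(T)=g.
\end{equation}
Each player obtains an optimal Markov policy by choosing, measurably in $t$, an optimal mixed action in the matrix game defining $H_x(t,u(t))$. Since $H$ is Lipschitz in $u$, the solution is unique. By Gronwall's inequality it depends continuously on $g$, and on $q$ in the uniform norm on $[0,T]$.

\begin{definition}
(a) The game has the limit value $\gamma\in\R^d$ if $V_T/T\to\gamma$ as $T\to\infty$.

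(b) The vector $\gamma$ is a uniform value if for each $\varepsilon>0$ there are a policy $\pi$ and a number $T_0$ such that, for all $\psi$, $x$ and $T\ge T_0$,
\[
E_x^{\pi,\psi}[J_T/T]\ge\gamma(x)-\varepsilon,\qquad
E_x^{\pi,\psi}\Big[\liminf_{t\to\infty}J_t/t\Big]\ge\gamma(x)-\varepsilon,
\]
and the symmetric statement, with $\limsup$, holds for the minimizer.
\end{definition}

In particular, a uniform value is the value of the game with the long-run average criterion.

\section{Conditions and relevant facts}\label{S3}

\begin{condition}\label{C1}
The functions $q$ and $r$ are periodic in $t$ with period $1$.
\end{condition}

A map between Euclidean spaces is called \emph{elementary} if its coordinates are finite compositions of everywhere defined semialgebraic functions, $\exp$ and $\log|\cdot|$, where $\log 0:=0$. Elementary maps need not be continuous.

\begin{condition}\label{C2}
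For all $y\ne x$, $a$, $b$ and $\eta>0$, there is an elementary function $\hat q$ such that
\[
e^{-\eta}\hat q(t)\le q(y|t,x,a,b)\le e^{\eta}\hat q(t)\quad\text{for almost all }t\in[0,1].
\]
\end{condition}

Suppose $[0,1]$ splits into finitely many intervals $(\alpha,\beta)$, on each of which a given rate either vanishes or equals $(t-\alpha)^i(\beta-t)^jh(t)$, with $i,j\ge0$ and $h$ continuous and positive on $[\alpha,\beta]$. Approximating $h$ by step functions shows that this rate satisfies Condition \ref{C2}. This covers piecewise analytic rates (analytic up to the ends of each piece), $C^\infty$ rates without zeros of infinite order, and continuous positive rates. No regularity of $r$ is required.

We recall some facts on o-minimality. A set or map is \emph{definable} if it is given by a first-order formula, with real parameters, in the structure $(\R,+,\cdot,<,\exp)$. Elementary maps are definable. By Wilkie's theorem \cite{Wilkie}, each definable subset of $\R$ is a finite union of points and intervals. Consequently, see \cite{Dries}, after removing finitely many points from its domain, a definable function of one variable is $C^1$ and monotone on each remaining interval. In a definable family, the numbers of points and intervals in these statements are bounded. By \L o\'s's theorem, these statements and the mean value theorem for definable functions also hold in any ultrapower of the structure.

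A family of maps is called \emph{tame} if there is one elementary map $\tau(z,c)$ such that every member is a restriction of $\tau(\cdot,c)$ for some real parameter vector $c$. Tameness is preserved by finite unions, by composition, and by gluing a bounded number of members along intervals. For the last operation, the cut points and the values there are taken as further parameters.

Under Condition \ref{C1}, let $\Psi(z)$ be the value of the game of duration $1$ with terminal reward $z\in\R^d$.

\begin{lemma}\label{Basic}
Suppose Condition \ref{C1} holds.
\begin{itemize}
\item[(a)] $\Psi$ is order preserving and nonexpansive, and $\Psi(z+c)=\Psi(z)+c$ for $c\in\R$.
\item[(b)] $\|\Psi(cz)-c\Psi(z)\|\le R|c-1|$ for $c\ge0$.
\item[(c)] $\|V_T-\Psi^{\lfloor T\rfloor}(0)\|\le\|g\|+R$.
\item[(d)] For $\lambda>0$ there is a unique $v_\lambda$ with $\Psi(v_\lambda)=(1+\lambda)v_\lambda$, and $\|\lambda v_\lambda\|\le R$. If $\Psi(w)\ge(1+\lambda)w$, then $w\le v_\lambda$.
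\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from the form of the payoff. For (b), note that $c\Psi(z)$ is the value with terminal reward $cz$ and reward rate $cr$. By (\ref{Isaacs}) and periodicity, $V_T=\Psi^{\lfloor T\rfloor}(u(\lfloor T\rfloor))$, and $\|u(\lfloor T\rfloor)\|\le\|g\|+R$. This gives (c). Part (d) holds because $\Psi/(1+\lambda)$ is an order preserving contraction and $\|\Psi(0)\|\le R$.
\end{proof}

The next lemma says that a small relative change in bounded rates causes a small relative change in each transition probability over one period, however small that probability is.

\begin{lemma}\label{Prop}
Let $P(s)$ and $\tilde P(s)$ be measurable nonnegative $d\times d$ matrices on an interval of length at most $1$. Suppose the entries of $P$ are at most $M$, and $\tilde P\le e^\eta P$ a.e., where $0\le\eta\le1$. Then the solution matrices $U$ and $\tilde U$ of $u'=Pu$ and $u'=\tilde Pu$ over this interval satisfy $\tilde U\le e^{C\eta}U$ entrywise, with $C=d+edM$.
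\end{lemma}
\begin{proof}
Fix $x,y$. We have $U_{xy}=\sum_{k\ge0}I_k$, where
\[
I_k=\int_{s_1>\dots>s_k}\ \sum_{x=x_0,x_1,\dots,x_k=y}\ \prod_{i=1}^kP_{x_{i-1}x_i}(s_i)\,ds.
\]
Erasing loops from a path leaves $j<d$ of its steps, which in their original order form a path from $x$ to $y$. Bound the factor of each erased step by $M$. Given the retained path and the positions of its steps, there are at most $d^{k-j}$ original paths. Summing over all positions makes the erased times range over an ordered simplex, independently of the retained times. Hence
\[
I_k\le\sum_{j\le\min(k,d-1)}I_j\frac{(dM)^{k-j}}{(k-j)!},
\qquad\text{and so}\qquad \sum_ke^kI_k\le e^{C}U_{xy}.
\]
By H\"older's inequality,
$\tilde U_{xy}\le\sum_ke^{\eta k}I_k\le U_{xy}^{1-\eta}(\sum_ke^kI_k)^\eta\le e^{C\eta}U_{xy}$.
\end{proof}

A primitive of an elementary function need not be elementary. We show that it becomes so, uniformly in the parameters, once a small relative error is allowed.

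\begin{lemma}\label{Int}
Let $\mathcal F$ be a tame family of real functions, each defined and bounded on a compact interval, and let $\eta>0$. There is a tame family $\mathcal G$ with the following property. For each $f\in\mathcal F$ on $[\alpha,\beta]$ and each $z\in\R$, there is a Lipschitz $G\in\mathcal G$ on $[\alpha,\beta]$ such that $G(\alpha)=z$ and
\begin{equation}\label{rel}
|G'(s)-f(s)|\le\eta|f(s)|\quad\text{for all but finitely many }s.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal F$ be given by $\tau(s,c)$. It suffices to find an elementary $\sigma$ such that for every $c$ there is $c'$ for which (\ref{rel}) holds on $\R$ with $f=\tau(\cdot,c)$ and $G=\sigma(\cdot,c')$. Indeed, the number of exceptional points is then bounded. Between them $G'$ is bounded on $[\alpha,\beta]$, so we can add constants to the pieces and glue them into a Lipschitz function starting at $z$.

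\step{1} Reduce the claim to a statement on germs.

Taking real coefficients as parameters, we need only consider countably many elementary functions $\sigma_1,\sigma_2,\dots$. Suppose the claim is false. Since finite unions of tame families are tame, for each $n$ there is $c_n$ for which none of $\sigma_1,\dots,\sigma_n$ works. Let $\mathbb M$ be the ultrapower of $(\R,+,\cdot,<,\exp)$ along a nonprincipal ultrafilter on $\mathbb N$. Let $c$ be the class of $(c_n)$, and $f:=\tau(\cdot,c):\mathbb M\to\mathbb M$. Property (\ref{rel}) is first-order, because a definable subset of the line is finite exactly when it contains no interval. By \L o\'s's theorem, no $\sigma_n$ with parameters in $\mathbb M$ works for $f$.

Call a definable subset of $\mathbb M$ good if (\ref{rel}) holds on it for some $G=\sigma_n(\cdot,c')$ with parameters in $\mathbb M$. By gluing, the good sets form an ideal in the Boolean algebra of definable subsets of $\mathbb M$. This ideal contains the finite sets but not $\mathbb M$. Choose an ultrafilter $\mathfrak p$ of this algebra containing no good set. Each member of $\mathfrak p$ contains an open interval belonging to $\mathfrak p$. Identify definable functions that agree on a member of $\mathfrak p$. The resulting germs form an ordered differential field containing $\mathbb M$ as constants.

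Starting from $\mathbb M(s)$, adjoin successively the germs that occur in the construction of $f$. Each is algebraic over the preceding field, or is an exponential or a logarithm of one of its elements. In each case the new field is closed under differentiation. We obtain a differential field $\mathcal K\ni f$ of finite transcendence degree over $\mathbb M$, whose elements are germs of elementary functions with parameters in $\mathbb M$.

For germs, write $u\preceq v$ if $|u|\le n|v|$ for some $n\in\mathbb N$, and $u\prec v$ if $n|u|<|v|$ for all $n\in\mathbb N$. Write $u\asymp v$ if $u\preceq v\preceq u$, and $u\sim v$ if $u-v\prec v$. The germ $f$ is nonzero, since the zero set of $f$ is good. We obtain a contradiction by finding the germ $G$ of an elementary function with $G'\sim f$.

\step{2} Compare logarithmic derivatives.

For $h\ne0$, put $h^\dagger:=h'/h$. Call $h\neq0$ \emph{steady} if $h\asymp c$ for some $c\in\mathbb M$, and \emph{unsteady} otherwise. If $h$ is steady, multiplying $c$ by the real standard part of $h/c$ gives $h\sim c$. We claim that
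\begin{equation}\label{dag}
u\preceq1\text{ and }h\text{ unsteady}\quad\Longrightarrow\quad u'\prec h^\dagger.
\end{equation}
Otherwise there are $n\in\mathbb N$ and an interval in $\mathfrak p$ on which $u$ and $h$ are $C^1$, $u$ is monotone, $h\ne0$, $|u|\le n$ and $|h^\dagger|\le n|u'|$. By the mean value theorem, $\log|h|$ varies by at most $2n^2$ there. Then $h\asymp h(s_0)$ for any $s_0$ in the interval, so $h$ is steady. This proves (\ref{dag}). In particular, $h^\dagger\ne0$ for unsteady $h$.

Next, unsteady germs $h_1,\dots,h_k$ with $h_1^\dagger\succ\dots\succ h_k^\dagger$ are algebraically independent over $\mathbb M$. Indeed, in a nontrivial polynomial relation the two largest terms would be of the same order. This gives $u:=c\prod_ih_i^{\nu_i}\asymp1$ with $c\in\mathbb M$ and integers $\nu_i$ not all zero. For the first $i$ with $\nu_i\ne0$, we get $u'\asymp u^\dagger\asymp h_i^\dagger$, contrary to (\ref{dag}).

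\step{3} Integrate $f$.

If $f$ is steady, then $f\sim c$, and $G=cs$ will do. Otherwise $\mathcal K$ has unsteady elements. By Step 2 and the finiteness of the transcendence degree, one of them, say $w$, satisfies $w^\dagger\preceq h^\dagger$ for all unsteady $h\in\mathcal K$. Put $h:=f/w^\dagger$. If $h$ is steady, then $h\sim c$, and we take $G=c\log|w|$. If not, then $k:=w^\dagger/h^\dagger\preceq1$, and $G:=hk\in\mathcal K$ satisfies
\[
G'=hw^\dagger+hk'=f\,(1+k'/w^\dagger)\sim f
\]
by (\ref{dag}). In all cases $\mathfrak p$ contains a good set, which is a contradiction.
\end{proof}

We now pass from integrals to systems. It is essential that the error in each coordinate is measured against that coordinate alone, because the coordinates can have very different sizes.

\begin{lemma}\label{ODE}
Let $L\ge1$ and $0<\eta\le1$. Let $\mathcal F$ be a tame family of maps $F:[\alpha,\beta]\times\R^d\to\R^d$, where $[\alpha,\beta]\subseteq[0,1]$ may depend on $F$. Suppose each $F$ is $L$-Lipschitz in its second argument, and each $F(\cdot,0)$ is bounded. Then there is a tame family $\mathcal U$ with the following property. For each $F\in\mathcal F$ and $z\in\R^d$, there is a Lipschitz $u\in\mathcal U$ on $[\alpha,\beta]$ such that $u(\alpha)=z$ and, for all but finitely many $s$,
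\begin{equation}\label{approx}
|u_x'(s)-F_x(s,u(s))|\le\eta\big(|F_x(s,u(s))|+|u_x(s)|\big),\qquad x=1,\dots,d.
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Put
\[
K:=5L/\eta,\qquad \delta:=1/(36K^2),\qquad f(s):=F(s,0).
\]
Split $[\alpha,\beta]$ into intervals of length at most $\delta$, in the interior of each of which $\|f\|$ is monotone and equals $|f_x|$ for one fixed $x$. Their number is bounded independently of $F$. By gluing, we may assume that $[\alpha,\beta]$ is one such interval.

\step{1} Freeze the argument in one equation.

Take a starting time $s_0$, a starting point $z$, an index $x$ and a vector $\zeta\in\{0,z\}$. Define $u_x$ on $[s_0,\beta]$ by applying Lemma \ref{Int} to $F_x(\cdot,\zeta)$, with accuracy $\eta/2$ and initial value $z_x$. Substitute $u_x(s)$ into the other $d-1$ equations. The resulting systems form a tame family satisfying the assumptions, so the induction hypothesis provides the other coordinates. The curves $u$ so obtained form a tame family, and satisfy (\ref{approx}) except possibly in the coordinate $x$. In that coordinate,
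\[
|u_x'-F_x(s,u)|\le\tfrac\eta2|F_x(s,u)|+2L\|u-\zeta\|.
\]
So, outside a finite set, (\ref{approx}) holds wherever
\begin{equation}\label{valid}
4L\|u-\zeta\|\le\eta\big(|F_x(s,u)|+|u_x|\big).
\end{equation}
Whether or not (\ref{valid}) holds, we have $\|u'\|\le2\|f\|+3L\|z\|+3L\|u-z\|$. Since $3L\delta\le1/2$, it follows that
\begin{equation}\label{apriori}
\|u(s)-z\|\le\delta\Big(4\sup_{(s_0,s)}\|f\|+6L\|z\|\Big).
\end{equation}

\step{2} Specify two choices of $(\zeta,x)$.

In \emph{mode I}, we take $\zeta=0$ and the index $x$ with $|f_x|=\|f\|$. Then (\ref{valid}) holds whenever $\|f(s)\|\ge K\|u(s)\|$, because in that case $|F_x(s,u)|\ge(K-L)\|u\|\ge4L\|u\|/\eta$.

In \emph{mode II}, we take $\zeta=z$ and an index $x$ with $|z_x|=\|z\|$. Then (\ref{valid}) holds at $s$ if $\|f\|\le4K\|z\|$ on $(s_0,s)$. Indeed, (\ref{apriori}) gives $\|u-z\|\le18K\delta\|z\|=\|z\|/(2K)$. Hence $|u_x|\ge\|z\|/2$, while $4L\|u-z\|\le2\eta\|z\|/5$.

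\step{3} Show that one change of mode suffices.

Suppose $\|f\|$ is nonincreasing. Start in mode I, and let $s_1$ be the infimum of those $s\in(\alpha,\beta)$ with $\|f(s)\|<K\|u(s)\|$. If there is no such $s$, we are done. Otherwise the monotonicity of $\|f\|$ and the continuity of $u$ give $\|f\|\le K\|u(s_1)\|$ on $(s_1,\beta)$. So mode II, started from $u(s_1)$ at time $s_1$, is valid until $\beta$.

Suppose $\|f\|$ is nondecreasing. Start in mode II, and let $s_1$ be the infimum of those $s\in(\alpha,\beta)$ with $\|f(s)\|>4K\|z\|$. Again we are done if there is none. Otherwise restart at $s_1$ in mode I. For $s\in(s_1,\beta)$ we have $\|u(s_1)\|\le2\|z\|\le\|f(s)\|/(2K)$, and (\ref{apriori}) gives
\[
\|u(s)\|\le\Big(\frac1{2K}+5\delta\Big)\|f(s)\|\le\frac{\|f(s)\|}K.
\]
So mode I is valid until $\beta$. In both cases $u$ is glued from at most two members of a tame family.
\end{proof}

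\section{Main statement}\label{S4}
We first approximate $\Psi$, then the discounted values $v_\lambda$, and then prove Theorem \ref{Main}. For $\varepsilon\in\R$, define
\[
\varphi_\varepsilon(\zeta):=e^{\varepsilon}\zeta\ \text{ if }\zeta\ge0,\qquad
\varphi_\varepsilon(\zeta):=e^{-\varepsilon}\zeta\ \text{ if }\zeta<0.
\]
This is nondecreasing in $\zeta$ and in $\varepsilon$, and $\varphi_\varepsilon\circ\varphi_{\varepsilon'}=\varphi_{\varepsilon+\varepsilon'}$.

\begin{proposition}\label{Sandwich}
Under Conditions \ref{C1} and \ref{C2}, for each $\varepsilon>0$ there is a definable map $\tilde\Psi:\R^d\to\R^d$ such that
\[
\Psi(z)\le\tilde\Psi(z)\le\Psi(\varphi_\varepsilon(z))+\varepsilon\qquad\text{for all }z\in\R^d.
\]
\end{proposition}
\begin{proof}
Let $\eta\in(0,1/2)$ be small. The constants $C_1,C_2,C$ below depend only on $d$, $m$ and $R$.

\step{1} Construct a definable family of approximate solutions.

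Replace each off-diagonal rate by a function $\hat q$ from Condition \ref{C2}, truncated to $[0,e^\eta m]$, and let the diagonal rates make the row sums zero. Replace $r$ by a step function $\hat r$ with $|\hat r|\le R$ and $\int_0^1\max_{x,a,b}|r-\hat r|\,dt\le\eta$. Define $\hat H$ by (\ref{Ham}) with these data.

The value of a matrix game is a semialgebraic function of its entries. So $F(s,u):=\hat H(1-s,u)$ is elementary. It is also Lipschitz in $u$ and bounded at $u=0$. Let $\tau(s,c)$ describe the family given by Lemma \ref{ODE} for this $F$ on $[0,1]$. Call $c$ admissible for $z$ if $u=\tau(\cdot,c)$ is continuous on $[0,1]$, starts at $z$, and satisfies (\ref{approx}) outside a finite set. This is a definable relation, and each $z$ has an admissible $c$. Each such $u$ is piecewise monotone and piecewise $C^1$, hence absolutely continuous.

\step{2} Show that each such curve satisfies
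\begin{equation}\label{two}
\Psi(\varphi_{-C\eta}(z))-C\eta\le u(1)\le\Psi(\varphi_{C\eta}(z))+C\eta.
\end{equation}

By (\ref{approx}), there are measurable functions with $|\rho_x-1|\le\eta$ and $|\sigma_x|\le\eta$ such that
\[
u_x'=\rho_x(s)\hat H_x(1-s,u)+\sigma_x(s)u_x\quad\text{a.e.}
\]
Let $v$ solve $v'=H(1-s,v)$, with an initial value to be chosen, so that $v(1)=\Psi(v(0))$. For each $(s,x)$, select measurably a mixed action of the maximizer that is optimal for $\hat H_x(1-s,u(s))$, and one of the minimizer that is optimal for $H_x(1-s,v(s))$. Averaging both models over this pair, we get
\[
u'\le\tilde b(s)+\tilde Q(s)u,\qquad v'\ge b(s)+Q(s)v.
\]
Here $Q$ and $b$ are the averages of $q$ and $r$, while $\tilde Q$ and $\tilde b$ are the averages of $\hat q$ and $\hat r$ with $\rho$ and $\sigma$ included. In particular, $\int_0^1\|\tilde b-b\|\,ds\le(R+1)\eta$.

Almost everywhere, the off-diagonal entries of $\tilde Q$ and $Q$ agree within a factor $e^{3\eta}$, and the diagonal entries differ by at most a constant times $\eta$. The matrix $P:=Q+(m+1)I$ is nonnegative, with diagonal entries at least $1$. So for small $\eta$, the matrix $\tilde P:=\tilde Q+(m+1)I$ satisfies $e^{-C_1\eta}P\le\tilde P\le e^{C_1\eta}P$. Let $U_s$ and $\tilde U_s$ be the solution matrices for $Q$ and $\tilde Q$ from time $s$ to time $1$. They are nonnegative, and $U_s$ is stochastic. Lemma \ref{Prop}, applied in both directions, gives
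\[
e^{-C_2\eta}U_s\le\tilde U_s\le e^{C_2\eta}U_s.
\]
The constant $C_2$ does not depend on $v(0)$, so we may take $v(0):=\varphi_{C_2\eta}(z)$. Then $\tilde U_0z\le U_0v(0)$. By variation of constants, for some $C\ge C_2$,
\[
u(1)\le\tilde U_0z+\int_0^1\tilde U_s\tilde b\,ds
\le U_0v(0)+\int_0^1U_sb\,ds+C\eta\le v(1)+C\eta.
\]
This proves the second inequality in (\ref{two}). The first follows by exchanging the roles of the players.

Finally, let $\Theta(z)$ be the supremum of $\tau(1,c)$ over all $c$ admissible for $z$. The map $\tilde\Psi(z):=\Theta(\varphi_{C\eta}(z))+C\eta$ is definable, and by (\ref{two}) it has the required property when $2C\eta\le\varepsilon$.
\end{proof}

\begin{proposition}\label{Sub}
Under Conditions \ref{C1} and \ref{C2}, for each $\delta>0$ there is a definable map $\lambda\in(0,1]\mapsto\gamma_\lambda\in\R^d$ such that
\begin{equation}\label{sub}
\Psi(\gamma_\lambda/\lambda)\ge(1+\lambda)\gamma_\lambda/\lambda,\qquad
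\lambda v_\lambda-\delta\le\gamma_\lambda\le\lambda v_\lambda.
\end{equation}
\end{proposition}
\begin{proof}
Take $\tilde\Psi$ from Proposition \ref{Sandwich} for a small $\varepsilon$, and put $\kappa:=e^{2d\varepsilon}-1$. The sets
\[
\mathcal C_\lambda:=\{w\in\R^d:\ \|\lambda w\|\le R,\ \ \lambda w_x\le\tilde\Psi_x(w-w_x)\text{ for all }x\}
\]
form a definable family, and $v_\lambda\in\mathcal C_\lambda$ by Lemma \ref{Basic}. For $w\in\mathcal C_\lambda$, define
\[
h(\zeta):=\int_0^\zeta\exp\big(2\varepsilon\,\#\{y:w_y<s\}\big)ds,\qquad \bar w:=h(w).
\]
The map $w\mapsto\bar w$ is semialgebraic. The function $h$ is convex with slopes in $[1,1+\kappa]$, so $\|\lambda\bar w-\lambda w\|\le\kappa R$. At $w_x$, its right slope is at least $e^{2\varepsilon}$ times its left slope. Let $c_x\in[1,1+\kappa]$ be $e^\varepsilon$ times that left slope. By convexity,
\[
\bar w-\bar w_x\ge c_x\varphi_\varepsilon(w-w_x).
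\]
Lemma \ref{Basic} and Proposition \ref{Sandwich} now give
\begin{align*}
\Psi_x(\bar w)-\bar w_x&\ge c_x\Psi_x(\varphi_\varepsilon(w-w_x))-\kappa R\\
&\ge c_x(\lambda w_x-\varepsilon)-\kappa R\ \ge\ \lambda\bar w_x-\delta_1,
\end{align*}
where $\delta_1:=3\kappa R+(1+\kappa)\varepsilon$. Thus $z=\bar w-\delta_1/\lambda$ satisfies $\Psi(z)\ge(1+\lambda)z$, and so $z\le v_\lambda$.

Let $\gamma_\lambda/\lambda$ be the supremum of these vectors $z$ over $w\in\mathcal C_\lambda$. It is definable in $\lambda$ and at most $v_\lambda$. It satisfies the first inequality in (\ref{sub}) because $\Psi$ is order preserving. Taking $w=v_\lambda$ gives $\gamma_\lambda\ge\lambda v_\lambda-\kappa R-\delta_1$. It remains to choose $\varepsilon$ so that $\kappa R+\delta_1\le\delta$.
\end{proof}

\begin{theorem}\label{Main}
Suppose the finite game of Section \ref{S2} satisfies Conditions \ref{C1} and \ref{C2}.
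\begin{itemize}
\item[(a)] The game has a limit value $\gamma$, and $\gamma=\lim_{\lambda\downarrow0}\lambda v_\lambda$.
\item[(b)] If $r(t,x,a,b)$ does not depend on $(a,b)$, then $\gamma$ is a uniform value.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Fix $\delta>0$ and take $\gamma_\lambda$ from Proposition \ref{Sub}. It is bounded and definable. So on some interval $(0,\lambda_0]$ it is $C^1$ with monotone coordinates. It has finite variation there, and a limit $\gamma_0\ge\limsup_{\lambda\downarrow0}\lambda v_\lambda-\delta$.

By (\ref{sub}), $\Psi(n\gamma_{1/n})\ge(n+1)\gamma_{1/n}$. As in \cite{Neyman2003}, induction gives
\[
\Psi^n(0)\ge n\gamma_{1/n}-\|\Psi(0)-\gamma_1\|-\sum_{k=2}^nk\,\|\gamma_{1/k}-\gamma_{1/(k-1)}\|.
\]
The sum is $o(n)$ by Kronecker's lemma. Since $\delta$ is arbitrary,
\[
\liminf_{n\to\infty}\Psi^n(0)/n\ge\limsup_{\lambda\downarrow0}\lambda v_\lambda.
\]
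Exchanging the players and changing the sign of $r$ preserves the conditions, and gives $\limsup_n\Psi^n(0)/n\le\liminf_\lambda\lambda v_\lambda$. So both limits exist and agree. Lemma \ref{Basic}(c) completes the proof of (a).

(b) We apply the construction of Mertens and Neyman \cite{MN} to $\gamma_\lambda$. By symmetry it suffices to treat the maximizer. Scale $r$ so that $R\le1/2$, fix $\varepsilon\in(0,1/4]$, and take $\delta=\varepsilon$ above. Then $\|\gamma_\lambda\|\le1$ and $\gamma_0\ge\gamma-\varepsilon$. Let $\lambda(s)$, $s\ge0$, be the inverse of the decreasing function
\[
s(\lambda):=\int_\lambda^{\lambda_0}\Big(\frac{6}{\varepsilon\mu}\Big\|\frac{d\gamma_\mu}{d\mu}\Big\|+\mu^{-3/2}\Big)d\mu.
\]
Then $\int_0^\infty\lambda(s)\,ds<\infty$, $|\lambda'|\le\lambda^{3/2}$, and $\|\frac{d}{ds}\gamma_{\lambda(s)}\|\le\varepsilon\lambda(s)/6$. Hence, for $s_0$ large enough, $\gamma_{\lambda(s_0)}-\int_{s_0}^\infty\lambda(s)\,ds\ge\gamma-2\varepsilon$, and
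\begin{equation}\label{MNest}
|\lambda(s')-\lambda(s)|\le\tfrac\varepsilon3\lambda(s),\qquad
\|\gamma_{\lambda(s')}-\gamma_{\lambda(s)}\|\le\varepsilon\lambda(s)
\end{equation}
whenever $s,s'\ge s_0$ and $|s-s'|\le3$.

Define recursively
\[
\Gamma_n:=\gamma_{\lambda(s_n)},\qquad \rho_n:=J_{n+1}-J_n,\qquad
s_{n+1}:=\max\{s_0,\ s_n+\rho_n-\Gamma_n(\xi_n)+4\varepsilon\}.
\]
Note that $|s_{n+1}-s_n|\le3$. During $(n,n+1]$, the maximizer uses an optimal Markov policy for one period with terminal reward $\Gamma_n/\lambda(s_n)$. It can be chosen measurably in $s_n$, by a fixed measurable selection of optimal actions in matrix games. Since $\rho_n$ is a function of the observed path, this defines a policy $\pi$.

Fix $\psi$ and $x$, and let $E_n$ denote conditional expectation given the path up to time $n$. By the optimality of the one-period policy and (\ref{sub}),
\[
E_n[\Gamma_n(\xi_{n+1})-\Gamma_n(\xi_n)]\ge\lambda(s_n)E_n[\Gamma_n(\xi_n)-\rho_n].
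\]
Put $Z_n:=\Gamma_n(\xi_n)-\int_{s_n}^\infty\lambda(s)\,ds$. By (\ref{MNest}),
\[
E_n[Z_{n+1}-Z_n]\ge\lambda(s_n)E_n[\Gamma_n(\xi_n)-\rho_n+s_{n+1}-s_n-2\varepsilon]\ge2\varepsilon\lambda(s_n).
\]
So $Z_n$ is a bounded submartingale with $Z_0\ge\gamma(x)-2\varepsilon$. Summing the last inequality shows that $N:=\#\{n:s_n=s_0\}$ has expectation bounded uniformly in $\psi$ and $x$. Finally,
\[
s_{k+1}-s_k\le\rho_k-Z_k+4\varepsilon+3\cdot\mathbf 1\{s_{k+1}=s_0\},
\]
and hence $J_n\ge\sum_{k<n}Z_k-4\varepsilon n-3N$. Since $Z_n$ converges almost surely and in mean, and $|J_T-J_{\lfloor T\rfloor}|\le R$, both required inequalities hold with $7\varepsilon$ in place of $\varepsilon$.
\end{proof}

The restriction on $r$ in (b) serves only to let the players observe their rewards, which is also assumed in \cite{MN}. If they are told $J_n$ at each integer time $n$, the same proof applies to every $r$.

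\section{Examples}\label{S5}
The games in this section have states $1$, $2$ and two absorbing states $\bot$, $\top$. The reward rate is $0$ at $1$ and $\bot$, and is $1$ at $2$ and $\top$. The terminal reward is zero, and each player has two actions. Here $\pi$ denotes the usual number, and $\asymp$ means equality up to bounded positive factors.

\subsection{Slow convergence}
Let $A=B=\{0,1\}$, and let $\ell(t)$ be the distance from $t$ to the nearest integer. If $a\ne b$, the process jumps from $1$ to $2$, and from $2$ to $1$, at rate $1$. If $a=b=1$, it jumps from $1$ to $\bot$ at rate $\ell(t)$, and from $2$ to $\top$ at rate $1$. There are no other jumps. Conditions \ref{C1} and \ref{C2} hold.

\begin{proposition}\label{Slow}
In this game, $1-V_T(1)/T\asymp(\log T)^{-1/2}$ as $T\to\infty$.
\end{proposition}
\begin{proof}
By Lemma \ref{Basic}(c), we may take $T$ to be an integer. Write the solution of (\ref{Isaacs}) as a function of the remaining time $s$, and put $X:=u_1$, $Y:=s-u_2$ and $D:=u_2-u_1$. Then $X,Y\ge0$ and $X+Y+D=s$. The equations read
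\[
X'=\val\begin{pmatrix}0&D\\D&-\ell(s)X\end{pmatrix},\qquad
Y'=\val\begin{pmatrix}0&D\\D&-Y\end{pmatrix}.
\]
Both values are at most $|D|$ in absolute value, and $D'=1-X'-Y'$. So $D>0$ for $s>0$, and
\[
X'=\frac{D^2}{\ell(s)X+2D},\qquad Y'=\frac{D^2}{Y+2D}.
\]
It follows that $1-D\le D'\le1-D^2/(2s)$. Thus $1-e^{-s}\le D\le\sqrt{2s}$, and for $s\ge1$, $D$ varies by a bounded factor on each unit interval. Also $X\ge Y$, since $X'\ge Y'$ whenever $X\le Y$. Therefore $X\asymp s$ for large $s$.

Put $I(s):=\int_0^sD^2$. We have $(X^2)'=2D^2/(\ell+2D/X)$, and $D/X$ lies between constant multiples of $s^{-1}$ and $s^{-1/2}$. So for large integers $k$,
\[
X(k+1)^2-X(k)^2\asymp\big(I(k+1)-I(k)\big)\log k.
\]
Summing over $\sqrt T\le k<T$, and using $I(s)\le s^2$, gives $I(T)\asymp T^2/\log T$. Finally,
\[
(Y^2)'\le2D^2\le\big((Y+2\sqrt{2s})^2\big)'.
\]
Hence $T-V_T(1)=Y(T)+D(T)=\sqrt{2I(T)}+O(\sqrt T)$.
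\end{proof}

By Theorem 3 of \cite{BGV}, if a nonexpansive map $\Psi$ is definable in a polynomially bounded o-minimal structure, then $\Psi^n(0)/n$ converges with an error $O(n^{-\theta})$ for some $\theta>0$. So the map $\Psi$ of this example is definable in no such structure.

\subsection{Nonexistence of the limit value}
Call the maximizer player 1 and the minimizer player 2. In the next games only player $i$ has a choice at state $i$. He can \emph{stay}, in which case there is no jump, or \emph{go}, in which case the process leaves $i$ at a constant rate $\alpha_i$. Such a departure is called an attempt. An attempt made at time $t$ fails with probability $\ell_i(t)$. It then ends in $\bot$ if $i=1$, and in $\top$ if $i=2$. Otherwise it ends in the opponent's state. We use two versions.

In the \emph{direct game}, $\alpha_i=1$, the functions $\ell_i$ with values in $[0,1]$ are given, and an attempt takes no time. The two jump rates under ``go'' are $\ell_i(t)$ and $1-\ell_i(t)$.

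The \emph{transit game} has parameters $p\in(0,1/2]$ and $K\ge1$, and two further states $1'$ and $2'$ with reward rates $0$ and $1$. Each slot $[k,k+1)$ is \emph{calm} with probability $p$ and \emph{stormy} otherwise, independently of the others. The whole schedule is drawn and announced before the game. Put $o_1:=0$, $o_2:=1/2$ and $\alpha_i:=p^{o_i}$. An attempt of player $i$ leads to $i'$. From there the process jumps to the opponent's state at rate $K$. During stormy slots it also jumps to the failure state of player $i$ at rate $e^{-Ko_i}$. Thus only two tables of rates occur.

\begin{theorem}\label{Counter}
\begin{itemize}
\item[(a)] There are $1$-periodic $C^\infty$ functions $\ell_1,\ell_2$ for which the direct game satisfies
\begin{equation}\label{osc}
\liminf_{T\to\infty}V_T(1)/T=0,\qquad\limsup_{T\to\infty}V_T(1)/T=1.
\end{equation}
\item[(b)] For all $\theta$ in a dense $G_\delta$ subset of $\R$, (\ref{osc}) holds in the direct game with
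\[
\ell_1(t)=\tfrac14(2+\cos t-\cos\theta t),\qquad\ell_2(t)=1-\ell_1(t).
\]
\item[(c)] For each $\varepsilon>0$ there are $p$ and $K$ such that, for almost every schedule, the transit game satisfies
\[
\liminf_{T\to\infty}V_T(1)/T\le\varepsilon,\qquad\limsup_{T\to\infty}V_T(1)/T\ge1-\varepsilon.
\]
\end{itemize}
\end{theorem}

All three parts follow from one estimate of the losses $L_1(T):=T-V_T(1)$ and $L_2(T):=V_T(1)$.

\begin{lemma}\label{Loss}
Consider the direct game, or the transit game with a fixed schedule. Let $\{i,j\}=\{1,2\}$, $\delta\ge0$ and $\delta',\tau,\Lambda>0$. Let $E,F\subseteq[0,\infty)$ be Borel sets such that $\ell_i\le\delta$ on $E$, and $\ell_j\ge\delta'$ outside $F$. Put
$G:=\{t\in[\tau,T]:\alpha_i|E\cap[t-\tau,t]|<\Lambda\}$. Then
\[
L_i(T)\le\Big(1+\frac1{\delta'}+\alpha_j|F\cap[0,T]|\Big)(\tau+1+\delta T)+|G|+e^{-\Lambda}T.
\]
\end{lemma}
\begin{proof}
Let player $i$ go exactly at the times in $E$, and fix any policy of player $j$. An attempt in progress at time $T$ is allowed to finish. The expected number of attempts of $j$ in $F\cap[0,T]$ is at most $\alpha_j|F\cap[0,T]|$. Each of his other attempts fails with conditional probability at least $\delta'$, and at most one attempt can fail. So their expected number is at most $1/\delta'$. The first factor in the bound therefore dominates the expected number of visits to $i$ up to time $T$.

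The loss of player $i$ is the time spent in $i$, in $i'$ and in his failure state. Charge to each visit its first $\tau$ units of time, the following transit, whose mean duration is at most $1$, and the loss from a failure, whose mean is at most $\delta T$. There remain the times $t\ge\tau$ such that the process is at $i$ throughout $[t-\tau,t]$. For $t\notin G$, this has probability at most $e^{-\Lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Counter}]
We first note two cases of the direct game, with continuous $\ell_1,\ell_2$ of a common period, in which $L_i(T)/T\to0$. In both we take $E=\{\ell_i\le\delta\}$ and $F=\{\ell_j<\delta'\}$. The set $E$ will be periodic with positive measure, so for each $\Lambda$ we can fix $\tau$ such that $G$ is empty.
\begin{itemize}
\item[(i)] Suppose $\ell_i$ vanishes on an interval and $\ell_j>0$ a.e. Take $\delta=0$. Lemma \ref{Loss} bounds $\limsup L_i(T)/T$ by $e^{-\Lambda}$ plus $\tau+1$ times the density of $F$. Let $\delta'\to0$, and then $\Lambda\to\infty$.
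\item[(ii)] Suppose $\ell_i$ has a zero and $\ell_j$ has none. Take $\delta'=\min\ell_j$ and $\delta>0$. The bound is $(1+1/\delta')\delta+e^{-\Lambda}$. Let $\delta\to0$ and $\Lambda\to\infty$.
\end{itemize}

(a) Consider the pairs of $1$-periodic $C^\infty$ functions with values in $[0,1]$ that vanish, with all derivatives, at the integers. They form a complete metric space in the $C^\infty$ topology. For each $i$, the pairs of type (i) are dense. Indeed, we can multiply $\ell_i$ by a rescaled smooth cutoff near the integers, and mix $\ell_j$ with a small proportion of a fixed such function that is positive off the integers. The cutoffs converge because $\ell_i$ vanishes to infinite order.

Since $V_T$ is continuous in the rates, for each $i$ and $k\in\mathbb N$ the set
\[
\{L_i(T)<T/k\text{ for some }T>k\}
\]
is open and dense. By Baire's theorem these sets have a dense intersection, and (\ref{osc}) holds on it.

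(b) If $\theta=k/n$ with $k$ even and $n$ odd, then $\ell_1(n\pi)=0$ and $\ell_2$ has no zero. If $k$ is odd and $n$ is even, then $\ell_2(n\pi)=0$ and $\ell_1$ has no zero. Both sets of rationals are dense, and $V_T$ is continuous in $\theta$. So (ii) and Baire's theorem apply as in (a).

(c) Choose $\Lambda\ge1$, then $p$, and then $K$, such that $e^{-K}\le p^2$ and
\begin{equation}\label{choice}
2/\Lambda+e^{-\Lambda}+100\Lambda\sqrt p+30Ke^{-K/4}\le\varepsilon.
\end{equation}
Call slot $k$ an \emph{$n$-start} if the slots $k,\dots,k+n-1$ are all calm.

\step{1} Estimate the failure probabilities.

For $n\ge1$, let $E_n$ be the union of the first quarters of all $n$-starts. An attempt made in $E_n$ meets no storm for a time $n-1/4$. Hence
\begin{equation}\label{up}
\ell_i\le e^{-K(n+o_i-1/4)}\quad\text{on }E_n.
\end{equation}
Let $F_n$ be the union of all $(n+1)$-starts and of the last $p^{n+1}$ units of time of every slot. Take $t\notin F_n$. If $t$ is in a calm slot, a stormy slot begins within time $n$. If $t$ is in a stormy slot, the storm lasts for a further time at least $p^{n+1}\ge e^{-Kn}$. Now, a stormy interval of length $h\le1/K$ starting at time $t+s$ makes the failure probability at least
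\[
e^{-K(s+h)}\big(1-\exp(-he^{-Ko_i})\big)\ge he^{-K(s+o_i)}/6.
\]
Taking $h=1/K$ in the first case and $h=e^{-Kn}/K$ in the second gives
\begin{equation}\label{low}
\ell_i\ge e^{-K(n+o_i)}/(6K)\quad\text{outside }F_n.
\end{equation}

\step{2} Choose durations that favour player $i$.

For $n\ge2$, put $\nu:=n+o_i$, and let $n'$ be the integer with $n'+o_j=\nu-1/2$. By (\ref{up}) and (\ref{low}), Lemma \ref{Loss} applies with $E=E_n$, $F=F_{n'}$ and
\[
\delta=e^{-K(\nu-1/4)},\quad\delta'=\frac{e^{-K(\nu-1/2)}}{6K},\quad
\tau=16\Lambda p^{-\nu}+2,\quad T=\frac{p^{-\nu-1/2}}{\delta'}.
\]

The number of $n$-starts among any consecutive slots has variance at most $1+2\sum_{h\ge1}p^h\le3$ times its mean. The number of $n$-starts contained in a window of length $\tau$ has mean $\mu\ge16\Lambda/\alpha_i$. If this number is at least $\mu/2$, the right endpoint of the window is not in $G$. By Chebyshev's inequality, each $t$ belongs to $G$ with probability at most $12/\mu\le1/\Lambda$.

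The events $\{t\in G\}$ and $\{t'\in G\}$ are independent when $|t-t'|>\tau+n+2$, and $\tau+n+2=o(T)$. So the variance of $|G|/T$ tends to zero. Also, the mean number of $(n'+1)$-starts before $T$ tends to infinity. Using Chebyshev's inequality again, we see that with probability tending to one as $n\to\infty$,
\[
|G|\le2T/\Lambda,\qquad\alpha_j|F\cap[0,T]|\le3p^{\nu+1/2}T=3/\delta'.
\]
On this event, Lemma \ref{Loss} and (\ref{choice}) give
\[
\frac{L_i(T)}T\le\frac5{\delta'}\Big(\frac{20\Lambda p^{-\nu}}T+\delta\Big)+\frac2\Lambda+e^{-\Lambda}\le\varepsilon.
\]
Since the probabilities tend to one, almost surely infinitely many of these events occur. This holds for $i=1$ and for $i=2$, which proves (c).
\end{proof}

\section{Conclusion}\label{S6}
A finite periodic Markov pure jump game whose transition rates satisfy Condition \ref{C2} has a limit value, with no assumption on its recurrence structure. The limit is a uniform value when the reward rate does not depend on the actions. Smoothness cannot replace Condition \ref{C2}, and periodicity cannot be replaced by quasi-periodicity or by an announced i.i.d.\ schedule. Two natural cases are left open: analytic quasi-periodic rates with Diophantine frequencies, and rates driven by an announced path of a finite continuous-time Markov chain.

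\end{document}
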